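# Watermarking Tabular Data under Unknown Additive Noise: The Critical Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much additive noise a tabular watermark can survive when every entry is attacked and the noise law is unknown. The table has a fixed number of columns and $n$ i.i.d. rows, drawn from a known density with finite moments. Each entry may be moved by $1/m$, the detector ignores row order, the noise is i.i.d. across rows, and $n,m\to\infty$. For independent columns, we prove that any noise budget above three times the data variance defeats every watermark, however large $n$ is. The factor three is sharp. For uniform columns and $n=m^\gamma$ with $\gamma\ne2,4,6$, the critical ratio of noise variance to data variance is exactly $\min\{\lfloor\gamma/2\rfloor,3\}$. The matching watermark plants zeros in the empirical characteristic function. We also find the critical variance for all independent columns whose characteristic functions have only simple real zeros, and for standard Gaussian tables with $n\ge m^2$. For one such Gaussian column it is $(1+o(1))\pi^2/(2\log m)$.

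## 1 Introduction

Synthetic tables are often released in place of sensitive records, and a watermark lets their producer recognize them later. He et al. [1] proposed a simple scheme with statistical guarantees. It moves each entry by at most $1/m$ into a secret "green list" of intervals, and its detector counts green entries. They also analyzed an attacker who adds noise with an arbitrary continuous density.

Their robustness theorem needs about $(np)^{3/4}$ entries of an $n\times p$ table to be left untouched, since an attacked entry is asymptotically green with probability $1/2$. Later guarantees also concern particular schemes. They count the cells that must be perturbed [2, 3] or take the noise to be Gaussian [4] (see Appendix A). The standard impossibility argument, in the style of [5], needs noise variance of order $n/m^2$, which grows with the table. One might therefore hope that a better watermark, given enough rows, survives any fixed noise level.

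We show that no such watermark exists, and we locate the limit. The number of columns is fixed, and the rows are i.i.d. with a density and finite moments. As in [1], the detector does not use the order of the rows. The noise is i.i.d. across rows and may be dependent within a row. Our contributions are as follows.

- **A ceiling for all schemes:** No watermark survives a noise budget above $2+\lceil p/2\rceil$ times the data variance, however fast $n$ grows. For independent columns the factor is $3$.
- **A matching construction:** We give a watermark, tuned to the data law, that is detectable with noise on every entry. It attains the critical variance for independent columns whose characteristic functions have only simple real zeros. That variance can change only at $n\asymp m^2$, $m^4$ and $m^6$.
- **Explicit constants:** For uniform columns, the successive critical values are $0$, $1$, $2$ and $3$ times the data variance. For standard Gaussian rows and $n\ge m^2$, the critical variance is asymptotic to $2j_p^2/\log m$, where $j_p$ is the first positive zero of the Bessel function $J_{p/2-1}$.

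## 2 Watermarking with Planted Zeros

### 2.1 Problem Statement

Throughout, $F$ is a law on $\mathbb R^p$ with a density and finite moments of all orders. The table $\mathbf X$ has $n$ i.i.d. rows from $F$. We write $\hat u(\xi)=\int e^{i\xi\cdot x}u(dx)$ and $\phi=\hat F$. A table $\mathbf U$ has empirical law $\mu_{\mathbf U}$ and empirical characteristic function $\phi_{\mathbf U}=\hat\mu_{\mathbf U}$. The variance of a law on $\mathbb R^p$ is the trace of its covariance matrix.

A *scheme* has three parts:

- a random key $K$, independent of $\mathbf X$;
- a watermarked table $\mathbf W=\mathbf W(\mathbf X,K)$ with $\|\mathbf W-\mathbf X\|_\infty\le1/m$;
- a detector $\psi(\mathbf Y,K)\in[0,1]$, invariant under permutations of the rows of $\mathbf Y$, which gives the probability of declaring $\mathbf Y$ watermarked.

The scheme may depend on $F$, $n$, $m$ and the noise budget $v>0$. Requiring invariance is equivalent to letting the attacker shuffle the rows. The minimax risk is

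$$
R_{n,m}(F,v)=\inf_{\text{schemes}}\Big\{\sup_{F'}\mathbb E\,\psi(\mathbf X',K)+\sup_{\operatorname{Var}(A)\le v}\mathbb E\,[1-\psi(\mathbf W+\boldsymbol\epsilon,K)]\Big\}.
$$

Here $\mathbf X'$ and $\boldsymbol\epsilon$ are independent of $(\mathbf X,K)$ and have i.i.d. rows with continuous densities $F'$ and $A$. The mean of $A$ is arbitrary. Risk $1$ is what a detector achieves by ignoring the table. In all limits, $m\to\infty$ and $n=n_m\to\infty$.

For a single column and $k\in\{1,2,3\}$, let $Z=\{z\in\mathbb R:\phi(z)=0\}$ and define

$$
V_k(F)=\inf\big\{\operatorname{Var}(A):\ \hat A^{(\ell)}(z)=0\ \text{ for all } z\in Z,\ 0\le\ell<k\big\}.
$$

The infimum is over laws of finite variance. The convolution power $A=F^{*k}$ shows that $V_k(F)\le k\operatorname{Var}(F)$. We say that $F$ has *simple zeros* if $\phi'(z)\ne0$ for all $z\in Z$.

### 2.2 Embedding the Watermark

Additive noise multiplies a characteristic function by $\hat A$, so it cannot remove a zero. Walk, Jung and Hassibi [6] used this principle to communicate over unknown multipath channels. Here the distortion limit lets us place zeros only where $\phi$ is already small. We therefore fix a nonempty finite set $Z_0$ of positive zeros of $\phi$ and displace them slightly.

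> **Algorithm 1: Planting zeros in one column.**
>
> **Input:** the column $\mathbf X$, the set $Z_0$, and $h=c_0/m$.
>
> 1. **Key selection.** Draw $K$ uniformly from $I=[1,1+h]$.
> 2. **Perturbation directions.** Put $\Gamma(x)=(\cos Kzx,\sin Kzx)_{z\in Z_0}$, $H=\frac1n\sum_i\Gamma'(X_i)\Gamma'(X_i)^\top$ and $W_i(a)=X_i+a^\top\Gamma'(X_i)$.
> 3. **Planting.** Starting from $a=0$, iterate $a\leftarrow a-H^{-1}\frac1n\sum_i\Gamma(W_i(a))$.
>
> **Output:** the limiting column if it exists and is within $1/m$ of $\mathbf X$, and $\mathbf X$ otherwise.

**An illustrative example.** Let $F$ be uniform on $[0,1]$, so that $Z=2\pi\mathbb Z\setminus\{0\}$. At the population level, dividing the column by $K$ moves each zero $z$ to $Kz$. At the frequencies $\lambda z$ of a typical wrong key $\lambda$, the characteristic function then has size $1/m$. Now let the noise be a sum of $k$ independent uniform variables. Its transform has size $m^{-k}$ at these frequencies, so the contrast between right and wrong keys drops to $m^{-k-1}$. Sampling error hides this contrast until $n\asymp m^{2k+2}$.

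**Theorem 1 (Fidelity).** *Let $p=1$ and let $F$ have simple zeros. Algorithm 1 always satisfies $\|\mathbf W-\mathbf X\|_\infty\le1/m$. There are $c_0,c,C>0$, depending only on $F$ and $Z_0$, such that for large $m$, with probability at least $1-Cm^2/n$,*

$$
\phi_{\mathbf W}(Kz)=0\quad\text{and}\quad|\phi_{\mathbf W}(\lambda z)|\ge c|\lambda-K|\qquad\text{for all } z\in Z_0,\ \lambda\in I. \tag{1}
$$

All proofs are in Appendix B.

## 3 Detection of the Planted Zeros

Given a column $\mathbf Y$, the detector ranks the true key among all keys. Writing $|\cdot|$ for the Lebesgue measure of a set, it computes

$$
S(\lambda)=\max_{z\in Z_0}|\phi_{\mathbf Y}(\lambda z)|,\qquad \mathrm{pval}=h^{-1}\big|\{\lambda\in I:S(\lambda)\le S(K)\}\big|.
$$

It declares a watermark when $\mathrm{pval}\le\alpha$. To defeat this test, the noise must make $\hat A$ small at the frequencies of many wrong keys. The next lemma says that this requires a large variance.

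**Lemma 1 (Few keys can be masked).** *Let $p=1$, let $F$ have simple zeros, and let $k\in\{1,2,3\}$ and $0<v<V_k(F)$. There are a nonempty finite set $Z_0\subset Z\cap(0,\infty)$, a number $h_0>0$, and constants $c_\alpha>0$ such that*

$$
\Big|\Big\{\lambda\in[1,1+h]:\max_{z\in Z_0}|\hat A(\lambda z)|<c_\alpha h^{k-1}\Big\}\Big|\le\alpha h
$$

*for all $\alpha\in(0,1)$, all $h\le h_0$ and all laws $A$ with $\operatorname{Var}(A)\le v$.*

**Theorem 2 (Detection).** *Under the assumptions of Lemma 1, run Algorithm 1 with that set $Z_0$.*

1. *Every fixed table is declared watermarked with probability at most $\alpha$ over the key.*
2. *For large $m$ and every noise law of variance at most $v$, the table $\mathbf W+\boldsymbol\epsilon$ is declared watermarked with probability at least $1-C_\alpha m^{2k}/n$. The constant does not depend on the noise law.*

**Remark 1.** The proof of part 2 conditions on $(\mathbf X,K)$. It therefore also covers an attacker who chooses the noise law after seeing the table and the key.

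## 4 Limits of Robustness

The next theorem applies to every scheme in the sense of Section 2.1, including that of [1].

**Theorem 3 (Ceiling).** *We have $R_{n,m}(F,v)\to1$ in each of the following cases.*

1. *For some integer $k\ge0$, $n=o(m^{2k+2})$ and $v>k\operatorname{Var}(F)$.*
2. *$v>(2+\lceil p/2\rceil)\operatorname{Var}(F)$.*
3. *The columns are independent and $v>3\operatorname{Var}(F)$.*
4. *The function $\phi$ has no zero in $\mathbb R^p$.*

*Cases 2–4 place no upper bound on $n$.*

**Remark 2.** The attack suppresses the frequencies near the zeros of $\phi$. At the remaining frequencies, the watermark can be explained by a slight change of the noise law, which the attacker hides by drawing that law at random. Three copies of the column distribution suffice because variance involves only two derivatives of $\hat A$. A zero of order three can be widened to an interval of zeros at arbitrarily small cost in variance.

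Refining this attack gives a threshold that matches Theorem 2.

**Theorem 4 (Critical variance).** *Let the columns be independent, with laws $F_1,\dots,F_p$ that have simple zeros. Let $k\in\{1,2,3\}$ and $V_k(F)=\sum_jV_k(F_j)$.*

1. *If $v<V_k(F)$ and $n/m^{2k}\to\infty$, then $R_{n,m}(F,v)\to0$.*
2. *If $v>V_k(F)$, and either $n=o(m^{2k+2})$ or $k=3$, then $R_{n,m}(F,v)\to1$.*

## 5 Examples

### 5.1 Uniform Tables

**Corollary 4.1.** *If $F$ is uniform on $[0,1]^p$, then $V_k(F)=k\operatorname{Var}(F)$ for $k=1,2,3$. The critical variance is therefore as follows.*

| Number of rows | $n\ll m^2$ | $m^2\ll n\ll m^4$ | $m^4\ll n\ll m^6$ | $n\gg m^6$ |
|---|---|---|---|---|
| Critical $v/\operatorname{Var}(F)$ | $0$ | $1$ | $2$ | $3$ |

Convolving $F$ with a narrow Gaussian leaves the zeros unchanged. The factors $1$, $2$ and $3$ in Theorem 3 are thus also sharp among smooth densities.

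### 5.2 Gaussian Tables

The simulations in [1] use Gaussian data. By Theorem 3, no watermark for such data survives a fixed budget as $m\to\infty$. The critical variance nevertheless decays only logarithmically.

**Theorem 5 (Gaussian threshold).** *Let $F=N(0,I_p)$, $n\ge m^2$ and $v=\theta/\log m$ for a fixed $\theta>0$. Then $R_{n,m}(F,v)\to0$ if $\theta<2j_p^2$, and $R_{n,m}(F,v)\to1$ if $\theta>2j_p^2$. For $p=1$, $2j_p^2=\pi^2/2$.*

## 6 Conclusion

Against additive noise of unknown law, a detector that ignores row order gains only a bounded amount of robustness from additional rows. For independent columns with simple zeros, the real zeros of the characteristic function determine this amount. It is reached by the time $n\gg m^6$ and never exceeds three times the data variance.

## Appendix A: Related Works

**Tabular watermarks.** Ngo et al. [2] and Zheng et al. [3] bound the number of noisy cells needed to remove their watermarks. The closest positive result is that of Zhao et al. [4], who modify the discrete Fourier transform of each row and prove robustness to Gaussian noise on every entry. RaMark [7] embeds a sinusoidal dependence between attributes, and STAMP [8] marks individual observations. We know of no earlier determination of the worst-case noise variance that the best tabular scheme can survive.

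**Limits of watermarking.** The removal guarantee of [5] uses noise calibrated to the total Euclidean size of the watermark. The case $k=0$ of Theorem 3 is of this type. The impossibility theorem of [9] assumes quality and perturbation oracles. Worst-case attacks also appear in the classical literature, for detectors with limited resources [10] and for quantization schemes [11].

**Borrowed ideas.** Encoding information in zeros comes from [6], and ranking the true key among alternatives is used in [12]. The moment conditions behind Corollary 4.1, and the value $1/4$, are familiar from dithered quantization [13, 14]. Lemma 4 uses the blanket decomposition of [16] and concerns the permutation mixtures studied in [17]. Lemma 5 adapts the Beurling–Pollard method of spectral synthesis [15] so that it preserves positivity. The Bessel constant comes from [18], whose one-dimensional case is due to Bohman.

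## Appendix B: Proofs of the Main Theorems

### B.1 Notation

Let $\langle x\rangle=1+|x|$. Let $\omega(x)=\prod_{j=1}^p\frac2\pi(1+x_j^2)^{-2}$, a probability density of finite variance with $\hat\omega(\xi)=\prod_j(1+|\xi_j|)e^{-|\xi_j|}$. Put $\|u\|=\sup|u|/\omega$. Elementary estimates in each coordinate give

$$
C^{-1}\langle x\rangle^{-4p}\le\frac{\omega(y-x)}{\omega(y)}\le C\langle x\rangle^{4p},\qquad\|u*u'\|\le C\|u\|\,\|u'\|. \tag{2}
$$

Call $u$ *tame* if it is real and continuous, $\|u\|<\infty$, and $\hat u$ has compact support. Call a probability density $A$ *admissible* if it is tame and $A\ge c\omega$ for some $c>0$. A function $f$ is *Hermitian* if $f(-\xi)=\overline{f(\xi)}$. All cutoffs below are smooth, real, even and compactly supported.

Let $u$ be tame, let $\mathcal Q$ be a centered cube containing $\operatorname{supp}\hat u$ in its interior, and let $f\in C^{4p}(\mathcal Q)$ be Hermitian. Then

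$$
f\hat u\ \text{ is the transform of a tame function of norm at most }\ C_{u,\mathcal Q}\|f\|_{C^{4p}(\mathcal Q)}. \tag{3}
$$

To see this, multiply $f$ by a cutoff equal to $1$ on $\operatorname{supp}\hat u$, bound its inverse transform by integration by parts, and use (2). In particular, the partial derivatives of a tame function are tame.

Fix a smooth even probability density $\kappa$, supported in the unit ball, with $\hat\kappa\ge0$. A convolution square will do. Let $B$ be $\hat\kappa*\omega$ normalized to have mass one, and let $B_\tau(x)=\tau^pB(\tau x)$. Then $B_\tau$ is admissible, $\operatorname{Var}(B_\tau)=O(\tau^{-2})$, and $\hat B_\tau$ is supported in the ball of radius $\tau$. For $p=1$, $\hat B_\tau$ is smooth away from $0$. By (2), $A*B_\tau$ is admissible whenever the law $A$ has finite moments of all orders.

### B.2 Proof of Theorem 1

**Lemma 2.** *Let $\Gamma:\mathbb R^p\to\mathbb R^d$ have first and second derivatives bounded by $M$ in operator norm. Suppose that $H=\frac1n\sum_i\Gamma'(x_i)\Gamma'(x_i)^\top\succeq M^{-1}I_d$. If $|e|\le1/(4M^5)$, there are points $w_i$ with $|w_i-x_i|\le2M^2|e|$ and $\frac1n\sum_i(\Gamma(w_i)-\Gamma(x_i))=e$.*

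*Proof.* Put $w_i(a)=x_i+\Gamma'(x_i)^\top a$ and $\Theta(a)=\frac1n\sum_i(\Gamma(w_i(a))-\Gamma(x_i))$. The derivative $\Theta'(a)$ is within $M^3|a|$ of $H$. On the ball $|a|\le2M|e|$, the map $a\mapsto a+H^{-1}(e-\Theta(a))$ is therefore $\frac12$-Lipschitz. It moves $0$ by at most $M|e|$, so it preserves the ball. Its iterates converge to a solution of $\Theta(a)=e$. ∎

*Proof of Theorem 1.* The distortion bound holds by the output rule. For the rest, condition on $K$.

At $K=1$, $\mathbb EH$ is the Gram matrix in $L^2(F)$ of linearly independent analytic functions. It is positive definite because $F$ has a density. By continuity it is uniformly positive definite for $K\in I$ once $m$ is large. Also $|\phi(Kz)|\le Ch$ for $z\in Z_0$. By Chebyshev's inequality, with probability $1-O(1/(nh^2))$ we have, for all $z\in Z_0$,

$$
\lambda_{\min}(H)\ge c,\quad|\phi_{\mathbf X}(Kz)|\le Ch,\quad|\phi_{\mathbf X}'(z)-\phi'(z)|\le\tfrac14|\phi'(z)|,\quad\tfrac1n\textstyle\sum_i\langle X_i\rangle^2\le C.
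$$

These constants do not depend on $c_0\le1$. By Lemma 2 with $e=-\frac1n\sum_i\Gamma(X_i)$, the iteration converges, moves each entry by $O(h)$, and gives $\phi_{\mathbf W}(Kz)=0$. For small $c_0$ the movement is at most $1/m$.

For $\xi\in zI$, the second-moment bound gives $\phi_{\mathbf W}'(\xi)=\phi_{\mathbf X}'(z)+O(1/m)$. For large $m$ this is within $\frac12|\phi'(z)|$ of $\phi'(z)$. Integrating from $Kz$ to $\lambda z$ yields $|\phi_{\mathbf W}(\lambda z)|\ge\frac12z|\phi'(z)||\lambda-K|$. ∎

### B.3 Proof of Lemma 1

We first show that approximate zeros can be made exact at little cost.

**Lemma 3.** *Let $p=1$, let $F$ have simple zeros, and let $k\in\{1,2,3\}$ and $0<v_1<v_2$. There are a finite set $Z_0\subset Z\cap(0,\infty)$ and $c_*>0$ with the following property. Suppose that a law $A$ satisfies $\int x^2dA\le v_1$ and $|\hat A^{(\ell)}(z)|\le c_*$ for all $z\in Z_0$, $\ell<k$. Then there is a density $A_0$ with $\operatorname{Var}(A_0)<v_2$ and $\hat A_0^{(\ell)}=0$ on $Z$ for all $\ell<k$. If $A$ has compact support, then $A_0$ is admissible and $\hat A_0=\phi^k\hat b$ with $b$ tame.*

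*Proof.* Choose $\tau$ with $\operatorname{Var}(B_\tau)<v_2-v_1$, and let $Z_0=Z\cap(0,\tau]$. This set is finite because $Z$ is closed and its points are isolated. Chebyshev's inequality and (2) give $A*B_\tau\ge c_1\omega$, with $c_1>0$ independent of $A$.

Let $\chi$ be a cutoff equal to $1$ near $0$. Take it so narrow that the supports of $\chi(\cdot-z)$, $z\in\pm Z_0$, are disjoint and contain neither $0$ nor any other point of $Z$. Let $t_z$ be the Taylor polynomial of $\hat A\hat B_\tau$ at $z$ of degree $k-1$. Define

$$
\hat e(\xi)=\sum_{z\in\pm Z_0}\chi(\xi-z)t_z(\xi),\qquad A_0=A*B_\tau-e.
$$

Then $e$ is a real Schwartz function, and $\|e\|\le Cc_*\le c_1/2$ for small $c_*$. Its moments vanish because $\hat e=0$ near $0$. Hence $A_0\ge c_1\omega/2$ is a probability density of variance less than $v_2$. Its transform has the required zeros on $\pm Z_0$ by construction, and vanishes near every other point of $Z$.

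If $A$ has compact support, then $A_0$ is admissible and $\hat A_0$ is smooth away from $0$. Let $\chi_0$ be a cutoff equal to $1$ near $0$ and supported where $\phi\ne0$. Write

$$
\hat A_0/\phi^k=\hat A_0\chi_0/\phi^k+\hat A_0(1-\chi_0)/\phi^k.
$$

The first term is the transform of a tame function by (3). The second extends to a smooth, compactly supported Hermitian function, because the zeros of $\phi$ are simple. ∎

*Proof of Lemma 1.* Apply Lemma 3 with $v<v_1<v_2<V_k(F)$. Its conclusion would contradict the definition of $V_k$. So every law $\tilde A$ with second moment at most $v_1$ has a derivative of its transform, of some order $\ell<k$, exceeding $c_*$ in modulus at some $z\in Z_0$. In particular $Z_0\ne\emptyset$.

We may center $A$, since this does not change $|\hat A|$. Let $J\subset[1,1+h_0]$ be an interval with midpoint $\lambda$, where $h_0\le1$. Put $t=\min(1,\min Z_0)|J|/8$. Let $\tilde A$ be the law of $\lambda\epsilon$, $\epsilon\sim A$, reweighted by $\hat\kappa(tx)$ and normalized. We have $1-t^2x^2/2\le\hat\kappa(tx)\le1$. For small $h_0$, the normalizing constant is therefore at least $1/2$, and $\tilde A$ has second moment at most $v_1$. Before normalization, its transform is

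$$
\xi\mapsto\int t^{-1}\kappa\big((y-\xi)/t\big)\,\hat A(\lambda y)\,dy .
$$

The $\ell$-th derivative of this function at $z$ is at most $Ct^{-\ell}\sup_{|y-z|\le t}|\hat A(\lambda y)|$ in modulus. If $|y-z|\le t$, then $\lambda y=\lambda'z$ with $|\lambda'-\lambda|\le|J|/4$. Hence there are $z\in Z_0$ and $\lambda'$ in the middle half of $J$ with

$$
|\hat A(\lambda'z)|\ge c_2|J|^{k-1}.
$$

Let $q(s)=\operatorname{Re}\big(e^{-i\arg\hat A(\lambda'z)}\hat A(sz)\big)$, so that $|q''|\le vz^2$. On one side of $\lambda'$, the linear Taylor term of $q$ is nonnegative. On that side,

$$
|\hat A(sz)|\ge c_2|J|^{k-1}-\tfrac12vz^2(s-\lambda')^2.
$$

Since $k\le3$, we have $|J|^2\le|J|^{k-1}$. So there is an integer $N\ge8$, independent of $A$ and $J$, such that the right side is at least $\frac12c_2|J|^{k-1}$ for $|s-\lambda'|\le2|J|/N$. Consequently, if $J$ is cut into $N$ equal parts, then $\max_z|\hat A(sz)|\ge\frac12c_2|J|^{k-1}$ throughout one of them.

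Apply this to $[1,1+h]$, then to the other $N-1$ parts, and so on for $r$ rounds, where $(1-1/N)^r\le\alpha$. The lemma follows with $c_\alpha=\frac12c_2N^{-r(k-1)}$. ∎

### B.4 Proof of Theorem 2

For a fixed table, $\mathrm{pval}$ is the distribution function of $S(K)$ evaluated at $S(K)$. This proves part 1.

For part 2, condition on $(\mathbf X,K)$ satisfying (1), and let $\mathbf Y=\mathbf W+\boldsymbol\epsilon$. Remove from $I$ the exceptional set of Lemma 1 at level $\alpha/4$, and the points within $\alpha h/8$ of $K$. We have removed measure at most $\alpha h/2$. On the rest of $I$,

$$
\max_{z\in Z_0}|\phi_{\mathbf W}(\lambda z)\hat A(\lambda z)|\ge3\tau,\qquad\text{where }\ \tau=c\,\alpha\,c_{\alpha/4}h^k/24.
$$

Let $\mathcal E(\lambda)=\max_z|\phi_{\mathbf Y}(\lambda z)-\phi_{\mathbf W}(\lambda z)\hat A(\lambda z)|$. Independence of the noise gives $\mathbb E\,\mathcal E(\lambda)^2\le|Z_0|/n$ for each $\lambda$. By Fubini's theorem and Markov's inequality, with probability $1-O(1/(\alpha n\tau^2))$ we have both $\mathcal E(K)\le\tau$ and $|\{\lambda\in I:\mathcal E(\lambda)>\tau\}|\le\alpha h/2$. In that case $S(K)\le\tau$, while $S(\lambda)\ge2\tau$ outside a set of measure $\alpha h$. Thus $\mathrm{pval}\le\alpha$. Since $\tau$ is of order $m^{-k}$, adding the failure probability from Theorem 1 finishes the proof. ∎

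### B.5 Noise That Defeats Every Scheme

Given the watermarked table, the noisy rows are independent but not identically distributed. The next lemma shows that, after shuffling, it is enough to match their average law.

**Lemma 4.** *For each admissible $A_0$ there are $C,\zeta_0>0$ with the following property. Let $n\ge8$, and let $\mathbf x,\mathbf w$ be tables with $\|\mathbf w-\mathbf x\|_\infty\le\delta\le1$. Let $\boldsymbol\epsilon,\boldsymbol\epsilon'$ have i.i.d. rows with densities $A,A'$, where $\|A-A_0\|,\|A'-A_0\|\le\zeta\le\zeta_0$. Put $L=\frac1n\sum_i\langle x_i\rangle^{8p}$. Then every permutation-invariant $\psi$ with values in $[0,1]$ satisfies*

$$
|\mathbb E\psi(\mathbf w+\boldsymbol\epsilon)-\mathbb E\psi(\mathbf x+\boldsymbol\epsilon')|\le CL^{3/2}\big(\zeta+\delta+\sqrt n\,\|\mu_{\mathbf w}*A-\mu_{\mathbf x}*A'\|\big).
$$

*Proof.* Put $D_i=A(\cdot-w_i)-A'(\cdot-x_i)$ and $P_i=A'(\cdot-x_i)+tD_i$, for $t\in[0,1]$. By (2) and the tameness of $\nabla A_0$,

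$$
\|P_i\|\le C\langle x_i\rangle^{4p},\qquad\|D_i\|\le C\langle x_i\rangle^{4p}(\zeta+\delta). \tag{4}
$$

At least half the indices satisfy $\langle x_i\rangle^{8p}\le2L$. For these, $P_i\ge\beta\omega$ with $\beta=cL^{-1/2}<1$, provided $\zeta_0$ is small.

Define the symmetric multilinear form $\Psi(u_1,\dots,u_n)=\int\psi(\mathbf y)\prod_iu_i(y_i)\,d\mathbf y$. Write $P_{-i}$ and $P_{-ij}$ for the list $(P_l)$ with the indicated entries omitted. We claim that, for $u,u'$ of integral zero,

$$
|\Psi(u,P_{-i})|\le\frac{C\|u\|}{\sqrt{\beta n}},\qquad|\Psi(u,u',P_{-ij})|\le\frac{C\|u\|\,\|u'\|}{\beta n}. \tag{5}
$$

For the second bound, write each $P_l$ with $P_l\ge\beta\omega$ as a mixture $\beta\omega+(1-\beta)P_l'$, and expand. The number $N$ of factors equal to $\omega$ is binomial with at least $n/2-2$ trials, so $\mathbb E(N+1)^{-1}\le C/(\beta n)$. In each term, integrate out the variables not carrying $u$, $u'$ or $\omega$. This leaves a symmetric function $\psi'\in[0,1]$ of $N+2$ variables. By symmetry the term equals $\mathbb E[\psi'(Y)U]$, where the $Y_a$ are i.i.d. from $\omega$ and

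$$
U=\frac1{(N+1)(N+2)}\sum_{a\ne b}\frac u\omega(Y_a)\,\frac{u'}\omega(Y_b).
$$

Both factors have mean zero, so $\mathbb EU^2\le2\|u\|^2\|u'\|^2/(N+1)^2$. Averaging over $N$ gives the second bound. The first follows in the same way with $U=(N+1)^{-1}\sum_a(u/\omega)(Y_a)$.

Now let $\bar D=\frac1n\sum_iD_i=\mu_{\mathbf w}*A-\mu_{\mathbf x}*A'$. We have $\frac d{dt}\Psi(P_1,\dots,P_n)=\sum_i\Psi(D_i,P_{-i})$. Substitute $D_i=\bar D+\frac1n\sum_j(D_i-D_j)$ and pair the terms $(i,j)$ and $(j,i)$:

$$
\frac d{dt}\Psi(P_1,\dots,P_n)=\sum_i\Psi(\bar D,P_{-i})+\frac1n\sum_{i<j}\Psi(D_i-D_j,\,P_j-P_i,\,P_{-ij}).
$$

By (4) and (5), the two terms are at most $C\sqrt{n/\beta}\,\|\bar D\|$ and $CL(\zeta+\delta)/\beta$ in absolute value. Integrate over $t$. ∎

**Proposition 1.** *Let $A_0$ be admissible with $\operatorname{Var}(A_0)<v$. The minimax risk tends to $1$ in each of these cases.*

*(a) $\hat A_0=\phi^k\hat b$ for a tame $b$ and an integer $k\ge0$, and $n=o(m^{2k+2})$.*

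*(b) $\operatorname{supp}\hat A_0\subset\{\phi\ne0\}$.*

*(c) $\operatorname{supp}\hat A_0$ lies in the open unit ball, $n\ge m^2$, and $F=N(0,\sigma^2I_p)$ with $\sigma^2=2(1-a)\log m$ for a fixed $a\in(0,1)$. In this case the distortion limit is $\sigma/m$ instead of $1/m$.*

*Proof.* Let $\delta$ be the distortion limit and $\bar L=\mathbb E\langle X_1\rangle^{8p}$. All estimates below are uniform over schemes. For $\mathbf U\in\{\mathbf X,\mathbf W\}$, a fixed cube $\mathcal Q$ and a fixed integer $s$,

$$
\mathbb E\|\phi_{\mathbf U}-\phi\|_{C^s(\mathcal Q)}\le C(\delta+n^{-1/2})\,\mathbb E\langle X_1\rangle^{2s+2p}. \tag{6}
$$

Indeed, a derivative of $\phi_{\mathbf X}-\phi$ of order $\ell$ has second moment at most $\mathbb E|X_1|^{2\ell}/n$ at each point, and the Sobolev space $H^{s+p}(\mathcal Q)$ embeds in $C^s(\mathcal Q)$. The mean value theorem bounds $\|\phi_{\mathbf W}-\phi_{\mathbf X}\|_{C^s(\mathcal Q)}$ by $C\delta\frac1n\sum_i\langle X_i\rangle^s$.

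**Step 1: Reduction to a coupling.** We will choose numbers $\rho\to0$ and $r\to\infty$ with $r^3\rho\to0$, and a number $\nu\ge0$. We will then construct a random parameter $g$ with law $\Pi$, independent of $(\mathbf X,K)$, a set $\mathcal G$, and tame functions $A_g$ of integral one, with two properties.

- We have $\Pi(\mathcal G)\ge1-C/r$, and $\|A_g-A_0\|\le Cr^3\rho$ for $g\in\mathcal G$.
- For each $(\mathbf X,K)$ in an event of probability at least $1-C/r$, there is a map $g\mapsto g'$ such that the law of $g'$ is within $C/r$ of $\Pi$ in total variation. Moreover $\|\mu_{\mathbf W}*A_g-\mu_{\mathbf X}*A_{g'}\|\le\nu$ whenever $g,g'\in\mathcal G$.

Off $\mathcal G$, redefine $A_g=A_0$. For large $m$, each $A_g$ is then a continuous probability density of variance at most $v$. Given $g$, let $\boldsymbol\epsilon_g$ have i.i.d. rows from $A_g$. We have $L\le r\bar L$ with probability at least $1-1/r$. Applying Lemma 4 conditionally on $(\mathbf X,K,g)$, and then replacing $g'$ by $g$, gives

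$$
\mathbb E\psi(\mathbf W+\boldsymbol\epsilon_g,K)\le\mathbb E\psi(\mathbf X+\boldsymbol\epsilon_g,K)+\frac Cr+C(r\bar L)^{3/2}\big(r^3\rho+\delta+\sqrt n\,\nu\big). \tag{7}
$$

Given $g$, the table $\mathbf X+\boldsymbol\epsilon_g$ is independent of $K$ and has i.i.d. rows with a continuous density. The expectation on the right is thus at most the worst false positive rate. The left side is at least the worst-case power. So it suffices to make the error terms in (7) tend to zero.

**Step 2: Random multipliers.** For a centered cube $\mathcal Q$, let $\mathcal H^s$ be the space of Hermitian $C^s$ functions that vanish at $0$ and are periodic with period cell $\mathcal Q$. Write $|\cdot|_s$ for the $C^s$ norm and $\Lambda$ for the lattice of frequencies. With independent standard normal variables $N_t$, define

$$
G^{(s)}(\xi)=\sum_{t\in\Lambda\setminus\{0\}}\langle t\rangle^{-s-p-1}N_t\,(e^{it\cdot\xi}-1).
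$$

Then $G^{(s)}\in\mathcal H^s$ almost surely and $\mathbb E|G^{(s)}|_s<\infty$. Any $u\in\mathcal H^{s+p+1}$ equals $\sum_{t\ne0}u_t(e^{it\cdot\xi}-1)$ with real $u_t$. Adding $u$ to $G^{(s)}$ shifts $(N_t)$ by a vector of $\ell^2$ norm at most $C|u|_{s+p+1}$, by Parseval's identity. Pinsker's inequality for Gaussian shifts gives

$$
d_{\rm TV}\big(G^{(s)}+u,\ G^{(s)}\big)\le C|u|_{s+p+1}. \tag{8}
$$

**Step 3: Case (a).** If $k=0$, take $A_g=A_0$. By (4), $\|\mu_{\mathbf W}*A_0-\mu_{\mathbf X}*A_0\|\le CL/m$, so Lemma 4 applies directly when $n=o(m^2)$.

Let $k\ge1$. Take a cutoff $\chi$ equal to $1$ on $\operatorname{supp}\hat b$, and a centered cube $\mathcal Q$ containing $\operatorname{supp}\chi$ in its interior. Let $\Delta_{\mathbf U}$ be the periodic extension of $\chi(\phi_{\mathbf U}-\phi)$. Put

$$
\rho=\delta+n^{-1/2},\qquad\eta=r^2\rho,\qquad s_j=4p+(k-j)(p+1).
$$

By (6), $|\Delta_{\mathbf X}|_{s_0},|\Delta_{\mathbf W}|_{s_0}\le r\rho$ with probability at least $1-C/r$.

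Set $g_0=1$, and let $g_j=\eta^jG^{(s_j)}$, $1\le j\le k$, be independent. Define

$$
\hat A_g=\hat b\sum_{j=0}^kg_j\phi^{k-j},\qquad\mathcal G=\{g:|g_j|_{4p}\le r\eta^j\text{ for }1\le j\le k\}.
$$

Each $A_g$ has integral one because $g_j(0)=0$ for $j\ge1$. The first property in Step 1 follows from Markov's inequality and (3).

For $\Delta\in\mathcal H^{s_0}$, define a bijection $T_\Delta$ by $(T_\Delta g)_0=1$ and $(T_\Delta g)_j=g_j+\Delta g_{j-1}$. Expanding the product shows that

$$
(\phi+\Delta)\sum_{j=0}^kg_j\phi^{k-j}=\phi\sum_{j=0}^k(T_\Delta g)_j\phi^{k-j}+\Delta g_k. \tag{9}
$$

The map $T_\Delta$ is a composition of $k$ maps, which update the coordinates $k,k-1,\dots,1$ in turn. Condition on the other coordinates and apply (8), noting that $s_{j-1}=s_j+p+1$. The update of coordinate $j$ moves $\Pi$ in total variation by at most $C\eta^{-j}\mathbb E|\Delta g_{j-1}|_{s_{j-1}}\le C|\Delta|_{s_0}/\eta$. By the triangle inequality, $T_\Delta$ moves $\Pi$ by at most $C|\Delta|_{s_0}/\eta$, and hence so does its inverse.

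Put $g'=T_{\Delta_{\mathbf X}}^{-1}T_{\Delta_{\mathbf W}}g$. Its law is within $C/r$ of $\Pi$. For $g,g'\in\mathcal G$, (9) gives

$$
\phi_{\mathbf W}\hat A_g-\phi_{\mathbf X}\hat A_{g'}=\hat b\,(\Delta_{\mathbf W}g_k-\Delta_{\mathbf X}g_k').
$$

By (3) we may take $\nu=Cr^{2k+2}\rho^{k+1}$. Since $k\ge1$, $n\to\infty$ and $n=o(m^{2k+2})$, we have $\sqrt n\,\rho^{k+1}\to0$. The error in (7) therefore tends to zero if $r$ grows slowly enough.

**Step 4: Cases (b) and (c).** Take a cutoff $\chi$ equal to $1$ on $\operatorname{supp}\hat A_0$. In (b) let it be supported in $\{\phi\ne0\}$, and in (c) in the unit ball. Choose $\mathcal Q$ as before, and let $\Delta_{\mathbf U}$ be the periodic extension of $\chi(\phi_{\mathbf U}/\phi-1)$.

By (6), $\delta+\mathbb E|\Delta_{\mathbf U}|_{5p+1}\le\rho$ for the following choices of $\rho$. In (b), take $\rho=C(\delta+n^{-1/2})$. In (c), take $\rho=\sigma^Cm^{-a}$. This works because the moments of $F$ grow polynomially in $\sigma$, and $|\chi/\phi|_{5p+1}\le\sigma^Ce^{\sigma^2/2}=\sigma^Cm^{1-a}$ for large $m$. In both cases $\bar L^{3/2}\rho\to0$.

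Let $g=r^2\rho\,G^{(4p)}$, $\hat A_g=\hat A_0e^g$ and $\mathcal G=\{|g|_{4p}\le r^3\rho\}$. The first property in Step 1 again follows from (3). With probability at least $1-C/r$, both functions $u_{\mathbf U}=\log(1+\Delta_{\mathbf U})$ lie in $\mathcal H^{5p+1}$ and have norm at most $Cr\rho$. Put $g'=g+u_{\mathbf W}-u_{\mathbf X}$. By (8), its law is within $C/r$ of $\Pi$. For $g,g'\in\mathcal G$,

$$
\phi_{\mathbf W}\hat A_g=\phi\,\hat A_0\,e^{g+u_{\mathbf W}}=\phi_{\mathbf X}\hat A_{g'}.
$$

Thus $\nu=0$, and the error in (7) tends to zero for slowly growing $r$, however large $n$ is. ∎

### B.6 Proof of Theorems 3 and 4

**Lemma 5.** *Let $A_0$ be admissible with $\hat A_0=\phi^k\hat b$, where $b$ is tame and $k\ge2+p/2$ is an integer. There are admissible densities $A_1$ with $\operatorname{supp}\hat A_1\subset\{\phi\ne0\}$ and with variance arbitrarily close to $\operatorname{Var}(A_0)$.*

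*Proof.* Let $\chi$ be a cutoff equal to $1$ on $\operatorname{supp}\hat b$. For $w\in\mathbb C$, let $\Phi(w)=w^k\vartheta(|w|)$, where $\vartheta$ is smooth and real, equals $1$ on $[0,1]$, and vanishes beyond $2$. For $0<h<1$, define a real Schwartz function $f_h$ by $\hat f_h=\chi\,h^k\Phi(\phi/h)$.

The derivatives of $\hat f_h$ of order $\ell$ are $O(h^{k-\ell})$. All derivatives of a smooth function vanish almost everywhere on its zero set. So those of $\hat f_h$ vanish almost everywhere outside $\{0<|\phi|\le2h\}\cap\operatorname{supp}\chi$, a set whose measure tends to zero with $h$. By Plancherel's theorem, $\|\langle hx\rangle^Nf_h\|_{L^2}=o(h^k)$ for each fixed integer $N$. For $N>2+p/2$, the Cauchy–Schwarz inequality gives

$$
\int\langle x\rangle^2|f_h|\le o(h^k)\,\big\|\langle x\rangle^2\langle hx\rangle^{-N}\big\|_{L^2}=o(h^{k-2-p/2})=o(1).
$$

Hence $e=b*f_h$ is tame and $\int\langle x\rangle^2|e|\to0$. Also $\hat A_0-\hat e=\hat A_0\,(1-\vartheta(|\phi|/h))$ is supported in $\{|\phi|\ge h\}$.

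It remains to restore positivity. Fix $\tau$ so small that $\phi\ne0$ on the closed ball of radius $\tau$. The inverse transform $\check\chi$ is a Schwartz function, so $|\check\chi|\le C_1B_\tau$. Since $e=e*\check\chi$, we get $|e|\le C_1|e|*B_\tau$, with $C_1$ independent of $h$. The function

$$
A_0-e+C_1|e|*B_\tau
$$

is therefore at least $A_0$. It is tame, and its transform is supported in $\{\phi\ne0\}$. As $h\to0$, its mass and first two moments tend to those of $A_0$. Normalizing it gives $A_1$. ∎

*Proof of Theorem 3.* For case 1, apply Proposition 1(a) to $A_0=F^{*k}*B_\tau$ with $\tau$ large. For case 2, take the same $A_0$ with $k=2+\lceil p/2\rceil$, and apply Lemma 5 and then Proposition 1(b). For case 3, carry out the construction of case 2 in each column separately, with $p=1$ and $k=3$. The product of the resulting densities is admissible, and its transform is supported where $\phi\neq0$, so Proposition 1(b) applies. For case 4, apply Proposition 1(b) to $B_\tau$ with $\tau$ large. ∎

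*Proof of Theorem 4.* For part 1, watermark each column with $V_k(F_j)>0$, using an independent key and the budget $v_j=vV_k(F_j)/V_k(F)<V_k(F_j)$. Declare a watermark if any column's test does. The false positive rate is at most $p\alpha$. Since $\sum_jv_j=v$, the noise in some marked column has variance at most $v_j$. By Theorem 2, $\limsup R_{n,m}\le p\alpha$, and $\alpha$ is arbitrary.

For part 2, choose $v_j>V_k(F_j)$ with $\sum_jv_j=v$. Fix $j$ and $v'\in(V_k(F_j),v_j)$. Take a law of variance less than $v'$ that satisfies the constraints defining $V_k(F_j)$. Centering it preserves these constraints. Now condition it on a large bounded interval. By dominated convergence, the conditioned law satisfies the hypotheses of Lemma 3 for the pair $v'<v_j$. We obtain an admissible $A_{0,j}$ of variance less than $v_j$, with $\hat A_{0,j}=\hat F_j^{\,k}\hat b_j$ and $b_j$ tame.

If $n=o(m^{2k+2})$, apply Proposition 1(a) to the product of the $A_{0,j}$. If $k=3$, apply Lemma 5 with $p=1$ to each factor, and then Proposition 1(b) to the product. ∎

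### B.7 Proof of Corollary 4.1

It suffices to treat $p=1$. Then $\phi(\xi)=(e^{i\xi}-1)/(i\xi)$ has simple zeros at $2\pi\mathbb Z\setminus\{0\}$, and we already know that $V_k\le k/12$.

Let $\epsilon\sim A$ be centered and satisfy the constraints defining $V_k$. Let $U$ be its fractional part. For $\ell<k$, the image of the signed measure $x^\ell A(dx)$ on $\mathbb R/\mathbb Z$ has vanishing Fourier coefficients at all nonzero frequencies. So $U$ is uniform, and $\mathbb E[\epsilon^\ell\mid U]$ is constant for $\ell<k$.

For $k=1$, this gives $\mathbb E\epsilon^2\ge\mathbb E\min(U,1-U)^2=1/12$. For $k\ge2$, note that $(\epsilon-U)(\epsilon-U+1)\ge0$, since it is a product of consecutive integers. As $\mathbb E[\epsilon\mid U]=0$, we obtain

$$
\mathbb E[\epsilon^2\mid U]\ge U(1-U)\quad\text{almost surely}.
$$

Averaging gives $\mathbb E\epsilon^2\ge1/6$. For $k=3$ the left side is constant, so it is at least $1/4$. The table now follows from Theorem 4 and from Theorem 3 with $k=0$. ∎

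### B.8 Proof of Theorem 5

We use the following result of Ehm, Gneiting and Richards [18].

**Lemma 6.** *Among probability densities on $\mathbb R^p$ whose characteristic function vanishes outside the unit ball, the infimum of $\int|x|^2A(x)\,dx$ is $4j_p^2$.*

A law with a compactly supported characteristic function has a density, so the bound applies to all such laws.

**Above the threshold.** Let $\theta>2j_p^2$. Choose $a\in(0,1)$ with $v'=2(1-a)\theta>4j_p^2$, and multiply all tables by $\sigma=\sqrt{2(1-a)\log m}$. The distortion limit becomes $\sigma/m$ and the noise budget becomes $v'$.

By Lemma 6 and a slight dilation, there is a density of second moment less than $v'$ whose transform is supported in the open unit ball. Multiply it by $\hat\kappa(tx)$ and normalize. For small $t$ this preserves both properties and makes all moments finite. Convolving with $B_\tau$, for large $\tau$, gives an admissible density of variance less than $v'$ whose transform is still supported in the open unit ball. Proposition 1(c) applies.

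**Below the threshold.** Let $\theta<2j_p^2$, and multiply all tables by $\sigma=\sqrt{2\log m}$. Now $\phi(\xi)=m^{-|\xi|^2}$, the distortion limit is $\sigma/m$, and the noise budget is $2\theta$. Choose $\lambda_*>1$ with $2\theta\lambda_*^2<4j_p^2$.

The laws with second moment at most $2\theta\lambda_*^2$ form a weakly compact set. By Lemma 6, it is covered by the open sets $\{A:\hat A(z)\ne0\}$, $|z|>1$. So there are a finite set $Z_0\subset\{|z|>1\}$ and $c>0$ with $\max_{z\in Z_0}|\hat A(z)|\ge c$ for all these laws. By centering and scaling,

$$
\max_{z\in Z_0}|\hat A(\lambda z)|\ge c\qquad\text{whenever }\operatorname{Var}(A)\le2\theta\text{ and }1\le\lambda\le\lambda_*. \tag{10}
$$

We may assume that $Z_0$ contains no pair $\pm z$. Fix $N$, and choose $\lambda_1,\dots,\lambda_N\in[1,\lambda_*]$ so that the frequencies $\pm\lambda_lz$, $z\in Z_0$, are all distinct. The key $K$ is uniform on $\{1,\dots,N\}$.

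Apply Lemma 2, with $\Gamma$ listing the cosines and sines at all the frequencies $\xi=\lambda_lz$. Since $\phi_{\mathbf X}\to0$ in probability at every fixed nonzero frequency, $H$ converges in probability to a diagonal matrix with entries $|\xi|^2/2$. Since $n\ge m^2$, we have $\phi_{\mathbf X}(\lambda_lz)=O_P(1/m)$. With probability tending to one, moves of size $O(\sqrt\sigma/m)\le\sigma/m$ therefore achieve

$$
\phi_{\mathbf W}(\lambda_Kz)=0,\qquad\phi_{\mathbf W}(\lambda_lz)=\sqrt\sigma/m\qquad(l\ne K,\ z\in Z_0).
$$

Otherwise we output $\mathbf X$.

The detector declares a watermark if $K$ is the unique minimizer of $S_l=\max_{z\in Z_0}|\phi_{\mathbf Y}(\lambda_lz)|$. Its false positive rate is at most $1/N$ for every fixed table. Under attack, $\phi_{\mathbf Y}(\xi)=\phi_{\mathbf W}(\xi)\hat A(\xi)+O_P(1/m)$ uniformly in $A$. So $S_K=O_P(1/m)$, while (10) gives $S_l\ge c\sqrt\sigma/m-O_P(1/m)$ for $l\ne K$. Hence $\limsup R_{n,m}\le1/N$, and $N$ is arbitrary. ∎

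## Appendix C: Limitations and Future Work

The thresholds are asymptotic, with $p$ fixed. We do not determine the risk at the critical variance, or the critical variance when $n\asymp m^2$, $m^4$ or $m^6$. For general dependent columns we prove only the bounds in Theorem 3, and we do not know whether the factor $2+\lceil p/2\rceil$ is sharp for $p\ge3$. For $p\ge2$ our attacks use noise that is dependent within a row. Noise that is independent across entries leaves the covariances between columns unchanged, and our impossibility results do not cover that weaker attacker.

Unlike the scheme of [1], our constructions use the data law. They are also specific to additive noise, since a slight rescaling of a column moves the planted zeros. They show what is attainable against the attack considered in [1]. The critical variance against noise combined with such transformations remains open.
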